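# PAC Reinforcement Learning in $\log_2(A+1)$ Bits per State

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Markov Decision Process with $S$ states and $A$ actions, we determine how many bits a PAC learner must retain. With the other parameters fixed, the answer is $(1+o(1))\,S\log_2(A+1)$: one symbol per state, which is either an action or the mark "still learning". The upper bound uses a single thread of experience and no table of values. The lower bound exceeds the size of a policy, and it holds for every finite bound on the sample complexity. For arbitrary accuracy and discount factor, the same leading term is attainable with quasi-polynomial sample complexity. Given a reset action, $O(S\log A)$ bits plus a polylogarithmic term suffice for polynomial sample complexity.

## 1. Introduction

A reinforcement-learning agent uses memory to hold the behavior it has learned and to support the learning itself. In a Markov Decision Process (MDP) with $S$ states and $A$ actions, the first use costs $S\log_2 A$ bits. This paper asks what the second costs.

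Strehl et al. (2006) showed that it costs less than a model of the MDP. Their algorithm, Delayed Q-learning, keeps a few registers for each state-action pair. One holds a Q-value, which appears to be the substance of the method. Another holds a `LEARN` flag, introduced so that the analysis has only finitely many attempted updates to control. Which of the two is indispensable?

We show that it is the flag. The following object combines a policy with one flag per state.

**Definition 1** *A **partial policy** assigns to each state either an action or the symbol $\bot$. A state assigned $\bot$ is **blank**.*

There are $(A+1)^S$ partial policies. Theorem 1 gives a learner that stores one of them and little else. Theorem 2 shows that no learner can store appreciably less. With two actions, acting takes one bit per state and learning takes $\log_2 3\approx1.585$.

When the horizon is long compared with $\log S$, the small-memory learner of Theorem 1 is only quasi-polynomial. Theorem 3 restores polynomial sample complexity in all parameter ranges, at the price of a reset action and a constant factor in space. Whether the reset can be removed remains open. All our algorithms are randomized, and they use far more experience than Delayed Q-learning.

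## 2. Definitions and Notation

An MDP has $S$ states, $A\ge2$ actions, transition probabilities $P(y|x,a)$, random rewards in $[0,1]$ with means $R(x,a)$, and a discount factor $0\le\gamma<1$. We write $V^\pi,V^*,Q^*$ for the usual value functions and fix an optimal stationary policy $\pi^*$. Stationary policies are deterministic. For $\epsilon,\delta\in(0,1/2]$, put
$$H=\frac1{1-\gamma},\qquad \epsilon_1=\frac{\epsilon}{10H},\qquad L=\max\left\{L_0,\left\lceil\log_2\frac{SAH}{\epsilon\delta}\right\rceil\right\},$$
where $L_0$ is a sufficiently large absolute constant. A quantity is polynomially bounded in $S,A,H,1/\epsilon,1/\delta$ exactly when it is at most $2^{O(L)}$.

To *unroll* a one-step inequality is to apply it repeatedly along a trajectory, up to a stopping time. A slack of $\eta$ per step accumulates to at most $\eta H$.

We also use the following fact (compare Claim C1 of Strehl et al., 2006).

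**Fact 1** *Suppose a procedure errs with probability at most $p$ when it can sample from any state it requests. If it must instead wait, possibly forever, for the agent to arrive at the requested state, then it finishes and errs with probability at most $p$.*

This follows by drawing the samples in advance and revealing them as they are needed.

## 3. Learning with Bounded Memory

A *$b$-bit learner* is given $S,A,\epsilon,\delta,\gamma$ and carries a word $z\in\{0,1\}^b$ between timesteps. The initial word may be random. At each timestep the learner reads the state, chooses an action, reads the reward and rewrites $z$, using fixed randomized rules. Any clock, and any random bits it wishes to remember, must be stored in $z$.

The word held at time $t$ determines a non-stationary policy $\mathcal A_t$. Following Kakade (2003), the **sample complexity** is the number of timesteps with $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. An algorithm is **PAC-MDP** if, in every MDP, this number is at most $2^{O(L)}$ with probability at least $1-\delta$.

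## 4. Delayed Policy Learning

The algorithm keeps a partial policy $\pi$. It may also keep a value $V(c)$ for each state $c$ in a small set $C$ of *anchors*.

### 4.1. Initialization of the Algorithm

Initially all states are blank and $V(c)=H$ for $c\in C$. We consider two settings of $C$ and of an integer parameter $h$:

- **(I)** $C=\emptyset$ and $h=\lceil H\ln(H/\epsilon_1)\rceil$.
- **(II)** $C$ consists of $\lceil S/L^2\rceil$ independent uniform draws, and $h=3L^3$.

### 4.2. The Update Rule

Updates are based on a truncated problem called a *trial*. A trial tracks the current state and the set $D$ of states visited, and it collects discounted rewards as usual. When a transition leads to $y$:

- if $y\in C$, the trial ends with terminal payoff $V(y)$;
- otherwise, if $|D\cup\{y\}|>h$, the trial *overflows* and ends with terminal payoff $0$;
- otherwise it continues from $y$ with visited set $D\cup\{y\}$.

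Let $W(D,x)\in[0,H]$ be the optimal value of a trial at $x$ with visited set $D$. Let $W(s)=W(\{s\},s)$, and let $Q(s,a)$ be the corresponding value when the first action is $a$.

A *job* for $s$ returns a number $w\in[0,H]$ and an action $a$. It is *correct* if
$$|w-W(s)|\le\epsilon_1\quad\text{and}\quad Q(s,a)\ge w-\epsilon_1. \tag{1}$$

The result is used as follows. If $s\in C$ and $w\le V(s)-3\epsilon_1$, decrease $V(s)$ by $\epsilon_1$ and make every state blank. Otherwise set $\pi(s)=a$.

Anchor values stay nonnegative, so there are at most $SH/\epsilon_1$ decreases. At most $S$ actions are written between decreases. The number of updates is therefore at most
$$K=(S+1)(SH/\epsilon_1+1).$$

### 4.3. Exploration

Let $\zeta=\epsilon_1/(3h)$ and $T=\lceil H\ln(H/\zeta)\rceil$. Regard $D$ as a list in order of first visit, and let $\psi$ assign an action to each position of the list.

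A *leg* $(D,x,\psi)$ follows $\psi$ from $x$ until a transition leads to an anchor or leaves $D$, or until $T$ steps have passed. It is *open* if $|D|<h$ and it ends at a state $y\notin C\cup D$.

An *episode* from $s$ begins with the leg $(\{s\},s,\psi)$ for a uniformly random $\psi$. After an open leg ending at $y$, it appends $y$ to $D$, draws a new $\psi$, and runs a leg from $y$. It stops after the first leg that is not open, so it lasts at most $hT$ steps.

```
Algorithm 1  Delayed Policy Learning
  initialize π, C and V
  repeat forever                                  // one epoch
    draw a focus state uniformly; start a job for it
    until S·n episodes have ended in this epoch:
      if the current state s is not blank: take action π(s)
      else: run an episode from s;
            if s is the focus, let the job watch it
    if at least n episodes began at the focus:
      apply the update rule to the job's result
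```

### 4.4. Implementation of a Job

A job for $s$ computes $\mathrm{Est}(\{s\},s)$ by depth-first recursion. For each $\psi$, the call $\mathrm{Est}(D,x)$ simulates $m$ independent legs $(D,x,\psi)$. A leg of length $\ell$ ending at $y$ is scored by its discounted reward plus $\gamma^\ell$ times
$$\begin{cases}V(y)&\text{if }y\in C,\\ \mathrm{Est}(D\cup\{y\},y)&\text{if the leg is open},\\ 0&\text{otherwise.}\end{cases}$$
The call returns the largest average score. The root call also returns the action that the maximizing $\psi$ assigns to $s$. Arithmetic is rounded down, with $O(L)$ bits of precision, so that each average loses at most $\zeta$.

To simulate a transition from $(x,a)$, the job waits for an episode containing that pair and copies the outcome of its first occurrence. It takes at most one transition from each episode. If $n$ episodes do not suffice, it returns $w=0$ and an arbitrary action.

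The recursion simulates at most $G=2(A^hm)^h$ legs. We set
$$\delta_1=\frac{\delta}{4(SK+1)},\qquad \theta=\frac{\delta_1}{3G^2SA},\qquad n=\left\lceil\frac{3GT}{\theta\delta_1}\right\rceil,$$
where $m$ is the least positive integer with $2G\exp(-2m\zeta^2/H^2)\le\delta_1/3$. In both settings, $h,T,m\le2^{O(L)}$.

### 4.5. Discussion

Blanking the table plays the role of turning the `LEARN` flags back on. There is room for only one job at a time, so it matters that the job never influences the actions within an epoch. If it did, the environment could drive the agent away from whichever state was being studied.

Anchors shorten the lookahead. The trajectories of the fixed policy $\pi^*$ soon meet a random set, even if other policies can avoid it.

## 5. Analysis

### 5.1. Space Complexity

The partial policy is stored as one integer in base $A+1$. Each anchor takes $O(L)$ bits. The recursion has $h$ frames of $O(h\log A+L)$ bits, and the current episode and the counters fit within the same total. Hence Algorithm 1 uses
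$$S\log_2(A+1)+O\big(|C|L+h^2\log A+hL\big)\ \text{ bits.} \tag{2}$$

### 5.2. Sample Complexity

The following theorem is proved in Section 5.2.1.

**Theorem 1** *In either setting, the sample complexity of Algorithm 1 is at most $2^{O(L)}G^3$ with probability at least $1-\delta$. Consequently:*

*(a) There is a PAC-MDP algorithm that, for fixed $A,\epsilon,\delta,\gamma$, uses $S\log_2(A+1)+O(\log S)$ bits.*

*(b) For all parameter values, $S\log_2(A+1)+O(S/L+L^7)$ bits suffice for sample complexity $2^{O(L^7)}$.*

**Lemma 1** *Given $n$ independent episodes from $s$, a job for $s$ is correct with probability at least $1-\delta_1$.*

**Proof:** First suppose a simulator supplies the transitions. Define a leg's *ideal score* by using $W$ in place of the recursive estimate. Let $J(D,x,\psi)$ be the expected ideal score when the limit of $T$ steps is removed.

Until $D$ grows, a trial is a discounted MDP on $D$, which has an optimal stationary policy. Thus $W(D,x)=\max_\psi J(D,x,\psi)$. Also $J(\{s\},s,\psi)\le Q(s,\psi(s))$.

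The step limit lowers an expected ideal score by at most $\gamma^TH\le\zeta$. Ideal scores lie in $[0,H]$. By Hoeffding's inequality and the choice of $m$, every average of ideal scores is within $\zeta$ of its mean, except with probability $\delta_1/3$. Including rounding, each level of the recursion then adds at most $3\zeta$ to the error. Every average at the root is within $3h\zeta=\epsilon_1$ of its value $J$, which gives (1).

Now consider the real job. By the Markov property, each copied transition is a fresh sample, independent of the wait for it. It remains to bound the waiting.

Call a pair *light* if an episode contains it with probability less than $\theta$. An episode contains some light pair with probability at most $SA\theta$. Each leg of the recursion is indexed by a sequence of maps $\psi_1,\dots,\psi_j$ and repetition numbers. The chain of legs leading to it is distributed as the first $j$ legs of an episode, conditioned on the episode's maps (drawn in advance) being $\psi_1,\dots,\psi_j$. That condition has probability at least $A^{-h^2}\ge1/G$.

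The job therefore requests a light pair with probability at most $G^2SA\theta=\delta_1/3$. Its other requests take at most $GT/\theta$ episodes in expectation. By Markov's inequality, they take more than $n$ with probability at most $\delta_1/3$. □

**Assumption A1** *From every state, a trial that follows $\pi^*$ satisfies $H\,E[\gamma^\ell\,\mathbf 1\{\text{overflow}\}]\le\epsilon_1$, where $\ell$ is its length.*

**Lemma 2** *A1 always holds in setting (I). It holds with probability at least $1-\delta/4$ in setting (II).*

**Proof:** In (I), an overflow takes at least $h$ steps, and $H\gamma^h\le\epsilon_1$.

In (II), an overflow requires that the first $h$ distinct states of the trajectory, other than the start, all miss $C$. The trajectory of $\pi^*$ is independent of $C$, so this has probability at most $e^{-h/L^2}=e^{-3L}$. Sum over starts and apply Markov's inequality. With probability at least $1-\delta/4$ over $C$, every start has overflow probability at most $4Se^{-3L}/\delta\le\epsilon_1/H$. □

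Define $U(x)=V(x)$ for $x\in C$ and $U(x)=W(x)$ otherwise.

**Lemma 3** *Suppose A1 holds and every job used so far was correct. Then $U\ge V^*-\epsilon_1$, and every non-blank state $x$ satisfies*
$$U(x)\le R(x,\pi(x))+\gamma\sum_yP(y|x,\pi(x))\,U(y)+4\epsilon_1. \tag{3}$$

**Proof:** We show by induction that $V\ge V^*$ on $C$. This holds initially. While it holds, following $\pi^*$ in a trial and applying A1 gives $W\ge V^*-\epsilon_1$. A decrease at $c$ then leaves a value of at least
$$w+2\epsilon_1\ge W(c)+\epsilon_1\ge V^*(c).$$
This completes the induction and proves the first claim.

Every entry of $\pi$ was computed with the current $V$, because decreases erase $\pi$. Let $(w,a)$ be the result that was used to set $\pi(x)$. If $x\in C$, then $U(x)<w+3\epsilon_1$, and otherwise $U(x)\le w+\epsilon_1$. In both cases (1) gives $U(x)\le Q(x,a)+4\epsilon_1$.

Finally, $W(\{x,y\},y)\le W(y)$. Indeed, a trial with the smaller visited set can copy any strategy and overflows no earlier, and all payoffs are nonnegative. Hence $Q(x,a)\le R(x,a)+\gamma\sum_yP(y|x,a)U(y)$. □

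#### 5.2.1. Proof of the Main Result

**Proof of Theorem 1:** In a completed epoch, some state begins at least $n$ episodes. The sequence of episode starts is independent of the focus. The probability that a given epoch ends in an update is therefore at least $1/S$ times the probability that it is completed. There are at most $K$ updates, so the expected number of epochs begun is at most $SK+1$.

By Fact 1 and Lemma 1, an incorrect job is ever used with probability at most $(SK+1)\delta_1=\delta/4$. With Lemma 2, the conclusions of Lemma 3 hold at all times with probability at least $1-\delta/2$.

Call a timestep *exploratory* if it belongs to an episode. The number $X$ of exploratory timesteps satisfies $E[X]\le(SK+1)SnhT$. Let $\tau_t$ be the first exploratory timestep at or after $t$, and put
$$e_t=E\big[\gamma^{\tau_t-t}\mid\text{memory and state at time }t\big],$$
with $\gamma^0=1$ and $\gamma^\infty=0$.

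Before $\tau_t$, the agent follows an unchanging $\pi$ through non-blank states. Whenever the conclusions of Lemma 3 hold at time $t$, unrolling (3) gives
$$V^{\mathcal A_t}(s_t)\ \ge\ U(s_t)-4\epsilon_1H-He_t\ \ge\ V^*(s_t)-\epsilon/2-He_t.$$
Such a timestep counts toward the sample complexity only if $e_t>\epsilon/(2H)$.

On every trajectory, $\sum_t\gamma^{\tau_t-t}\le HX$. The expected number of timesteps with $e_t>\epsilon/(2H)$ is thus at most $2H^2E[X]/\epsilon$. By Markov's inequality, with probability at least $1-\delta/2$ their number is at most
$$\frac{4H^2(SK+1)SnhT}{\epsilon\delta}\le2^{O(L)}G^3.$$

For (a), use setting (I) when $G\le S$ and Delayed Q-learning otherwise. The latter is PAC-MDP by Theorem 1 of Strehl et al. (2006), so the combination is PAC-MDP. For fixed $A,\epsilon,\delta,\gamma$, we have $h=O(1)$ and $m=O(\log S)$. Then $G\le S$ for all large $S$, and (2) gives the space bound.

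For (b), use setting (II), in which $|C|L=O(S/L+L)$ and $h^2\log A+hL=O(L^7)$. Then $G\le2^{O(L^7)}$. □

## 6. A Matching Lower Bound

A finite-memory learner must eventually stop responding to evidence at the states it has learned, or else noise will mislead it infinitely often. It must still respond at states it has not seen. We show that its memory has to distinguish the two kinds.

**Theorem 2** *Let $\epsilon<1/4$, $\delta\le1/2$ and $0\le\gamma<1$. Suppose that, for some finite $N$, a $b$-bit learner has sample complexity at most $N$ with probability at least $1-\delta$ in every MDP with $S$ states and $A$ actions. Then*
$$b\ \ge\ S\log_2(A+1)-O\big(\sqrt S\log(SA)\big).$$

We may assume $S\ge16$. A hard MDP is specified by an ordering $\sigma_1,\dots,\sigma_S$ of the states and a policy $f$. Rewards are Bernoulli, with mean $3/4$ for the action $f(s)$ and $1/4$ for the others. The agent starts at $\sigma_1$. At each step, whatever its action, it jumps to $\sigma_j$ with probability $q_j$ and otherwise stays where it is. The $q_j$ are chosen below.

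A timestep is *wrong* if, given its word and state $s$, the learner chooses $f(s)$ with probability at most $1/2$. A wrong timestep loses at least $1/4$ in value, so it counts toward the sample complexity.

Let $g$ be a partial policy whose non-blank states form the set $D$. Consider all words that can be reached from $z$ with positive probability by reading states in $D$ and rewards in $\{0,1\}$, including $z$ itself. We say $z$ is *settled on $g$* if each such word chooses $g(s)$ with probability greater than $1/2$ at each $s\in D$.

Every word $z$ defines a partial policy $\phi_z$. Put $\phi_z(s)=a$ if $z$ is settled on the single assignment $s\mapsto a$, and $\phi_z(s)=\bot$ if there is no such $a$. If $z$ is settled on $g$, then $\phi_z$ extends $g$.

Let $D_k=\{\sigma_1,\dots,\sigma_k\}$, and let $f_k$ be the restriction of $f$ to $D_k$. Let $\tau_k$ be the first time the agent is outside $D_k$, and let $z_k$ be the word it carries into that timestep.

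**Lemma 4** *The $q_j$ can be chosen so that, for every $\sigma$ and $f$, with probability at least $0.94$ the following hold for all $1\le k<S$:*

*(i) the agent occupies $\sigma_{k+1}$ at times $\tau_k,\dots,\tau_k+N$;*

*(ii) either $z_k$ is settled on $f_k$, or more than $N$ wrong timesteps precede $\tau_k$.*

**Proof:** Take $q_1=1/(100S(N+1))$ and require $0<q_{k+1}\le q_k/(100S)$. The first exit from $D_k$ misses $\sigma_{k+1}$ with probability at most $1/(50S)$. A jump occurs in the next $N$ steps with probability at most $1/(50S)$.

Before $\tau_k$, being settled on $f_k$ is never lost. From an unsettled word, some run of at most $2^b$ steps within $D_k$ ends in a wrong timestep. There are finitely many words, orderings and policies, so the probability of this run has a positive lower bound that depends only on the learner and $q_k$.

Hence there is a time $t_k$, not depending on $\sigma$, $f$ or the later $q_j$, with the following property. The probability of remaining in $D_k$, unsettled, and with at most $N$ wrong timesteps through time $t_k$ is at most $1/(100S)$. Require also $q_{k+1}\le1/(200St_k)$, so that $\Pr[\tau_k\le t_k]\le1/(100S)$. Then (ii) fails with probability at most $1/(50S)$. A union bound over $k$ finishes the proof. □

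**Proof of Theorem 2:** Draw $\sigma$ and $f$ uniformly. Let $F_k$ be the event that $\phi_{z_k}(\sigma_{k+1})$ is an action other than $f(\sigma_{k+1})$. Together with (i), $F_k$ produces $N+1$ wrong timesteps. So with probability at least $0.94-\delta\ge0.44$, no $F_k$ occurs and $\phi_{z_k}$ extends $f_k$ for every $k$.

Let $Y_k$ count the states outside $D_k$ that are non-blank in $\phi_{z_k}$. Condition on $\sigma_1,\dots,\sigma_k$, on $f_k$, and on the history before $\tau_k$, including $z_k$. This information increases with $k$, and it determines $Y_k$ and $F_1,\dots,F_{k-1}$. Given it, $\sigma_{k+1}$ is uniform outside $D_k$ and $f(\sigma_{k+1})$ is an independent uniform action. Thus $F_k$ has conditional probability at least $Y_k/(2S)$.

The partial policy $f_k$ is uniform over $n_k=\binom SkA^k$ possibilities. Let $k^*\ge S/2$ maximize $n_k$, and let $I$ consist of the $\lceil\sqrt S\rceil$ integers just below $k^*$. The probability that $Y_k\ge4\sqrt S$ for all $k\in I$ while no $F_k$ occurs is at most
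$$(1-2/\sqrt S)^{|I|}\le e^{-2}<0.14.$$

Call $g$ *close to $z$* if it is obtained from $\phi_z$ by blanking fewer than $4\sqrt S$ states. We have shown that, with probability at least $0.3$, some $f_k$ with $k\in I$ is close to some word. Each word has at most $(S+1)^{4\sqrt S}$ close partial policies, so
$$0.3\le\frac{2^b(S+1)^{4\sqrt S}}{\min_{k\in I}n_k}.$$
Finally, $n_{k^*}\ge(A+1)^S/(S+1)$ and $n_{k-1}\ge n_k/(SA)$. Taking logarithms proves the theorem. □

## 7. Long Horizons with a Reset

A *reset* is a known action whose next-state distribution is the same from every state.

**Theorem 3** *For MDPs with a reset, there is a PAC-MDP algorithm that uses $O(S\log A+L^2)$ bits for all parameter values, with an absolute implied constant. If $\epsilon<1/4$, every PAC-MDP algorithm for such MDPs needs at least $S\log_2A$ bits.*

The algorithm nests a bounded number of anchor sets, each of which simplifies the paths that the next must follow.

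Let $\eta_0=\epsilon_1/(7H)$ and $T_0=\lceil H\ln(1/\eta_0)\rceil$. A *class* is a set of state sequences of length less than $T_0$. It must contain the empty sequence and be closed under taking contiguous subsequences, which we call *subpaths*.

A state $u$ is *$(\mathcal P,\tau)$-reachable* from $s$ if $u=s$, or if some stationary policy started at $s$ has probability at least $\tau$ of first reaching $u$ by a path whose interior lies in $\mathcal P$. A *$(\mathcal P,\tau)$-searcher* is a procedure that is given $s$ and $u$ and may ask to be restarted at $s$. Whenever $u$ is $(\mathcal P,\tau)$-reachable, it halts at $u$ with probability at least $1/2$. Its *cost* is its maximum number of steps and restarts.

A set $C$ *cuts* a sequence into $\mathcal P'$ if every subpath avoiding $C$ lies in $\mathcal P'$. Let $C$ contain each state independently with probability $1/L$. We say $\mathcal P$ *reduces to* $\mathcal P'$ if every Markov chain on the states has the following property. Outside an event of probability at most $2^{-L^2}$, each initial segment of its trajectory that lies in $\mathcal P$ is cut into $\mathcal P'$ with probability at least $2^{-L}$ over $C$.

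The next two lemmas are proved in the Appendix.

**Lemma 5** *Suppose $\mathcal P$ reduces to $\mathcal P'$ and $\tau\ge2^{-O(L)}$. For some $\tau'\ge2^{-O(L)}$, any $(\mathcal P',\tau')$-searcher of cost $2^{O(L)}$ yields a $(\mathcal P,\tau)$-searcher of cost $2^{O(L)}$ that uses $O(S\log A+L^2)$ more bits.*

**Lemma 6** *A chain of 41 reductions leads from the class of all sequences of length less than $T_0$ to the class containing only the empty sequence.*

To *test* a state $x$ for a stationary policy $\mu$ at precision $\eta$, bring the agent to $x$ repeatedly and estimate each action value of $\mu$ at $x$ to within $\eta$ by rollouts. Treat one action at a time, retaining only the best estimate and that of $\mu(x)$. Switch $\mu(x)$ to the best action if the difference is at least $3\eta$.

If the estimates are accurate, a switch raises the value at $x$ by at least $\eta$ and lowers no other value. If no switch is made, no action improves on $\mu(x)$ by more than $5\eta$.

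**Proof of Theorem 3:** For the last class of Lemma 6, trying a random action $\lceil A/\tau\rceil$ times is a searcher. Applying Lemma 5 along the chain gives a searcher for the first class at threshold $\eta_0/S$. It has cost $2^{O(L)}$ and uses $O(S\log A+L^2)$ bits.

We build a new job for $s$. Starting from any stationary policy $\mu$, it sweeps through the states and tests each at precision $\eta_0$. For each arrival needed at $x$, it runs the searcher up to $O(L)$ times, and it skips $x$ if all these runs fail. It stops after a sweep with no switch, or after $\lfloor SH/\eta_0\rfloor+1$ sweeps, and returns $\mu(s)$. Its cost is $2^{O(L)}$.

With suitable repetition counts, Hoeffding's inequality and Fact 1 give the following with probability at least $1-\delta_1$. All estimates are accurate, and every state that $\pi^*$ reaches within $T_0$ steps with probability at least $\eta_0/S$ is always tested. The last sweep then has no switch. Unrolling along $\pi^*$, until it meets an untested state, gives
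$$Q^*(s,\mu(s))\ge V^\mu(s)\ge V^*(s)-5\eta_0H-H(\eta_0+\gamma^{T_0})\ge V^*(s)-\epsilon_1 .$$

Use this job in Algorithm 1, with $C=\emptyset$ and with $n$ one more than its cost. In an episode at the focus, the job acts until it requests a restart or halts, and the agent then takes the reset action. Every other episode consists of the reset action alone.

Each episode ends in a reset, so the sequence of episode starts is again independent of the focus. The conclusions of Lemma 3 hold with $U=V^*$ as long as no job has erred. The argument of Section 5.2.1 now gives sample complexity $2^{O(L)}$.

For the lower bound, take the rewards of Section 6 and let every action lead to a uniformly random state. Almost surely, a run with finitely many wrong timesteps reaches a word settled on $f$. Every policy $f$ therefore equals some $\phi_z$, and $2^b\ge A^S$. □

## 8. Related Work

The closest work is that of Strehl et al. (2006). We take from it the idea of optimistic values that decrease a bounded number of times, with learning reopened after each decrease. Later model-free algorithms improve its sample complexity but still store at least one number per state-action pair (Dong et al., 2020; Zhang et al., 2021), as do their episodic counterparts (Jin et al., 2018). For bandits, a constant number of words or stored arms suffices (Liau et al., 2018; Assadi & Wang, 2020). We know of no published result that determines the leading term of the memory required in MDPs.

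The job of Section 4.4 adapts sparse sampling (Kearns et al., 2002). It measures depth in distinct states and replaces the simulator by passive observation. Cutting paths with a random vertex set is a technique of Ullman and Yannakakis (1991), and Barnes et al. (1998) save space in directed connectivity by retaining only some layers of a search. PAC learning with a reset was studied by Fiechter (1994). Our unrolling along a reference policy is the performance-difference argument of Kakade and Langford (2002).

Hellman and Cover (1970) established the limits of finite memory under unending noisy evidence. The final count in Theorem 2 resembles the lower bound for approximate membership of Carter et al. (1978). Lemma 6 uses an Occam argument in the sense of Blumer et al. (1987).

## 9. Conclusion

To first order in $S$, the memory required for PAC reinforcement learning is that of a partial policy. A learner must record where it has stopped learning, and it need not keep a table of values. Two questions remain. Does Theorem 3 hold without a reset? Can the optimal leading term be combined with sample complexity $\tilde O(SA)$?

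## Appendix: Proofs of Lemmas 5 and 6

**Proof of Lemma 5:** Let $u\ne s$ be $(\mathcal P,\tau)$-reachable from $s$ under a policy $\mu^\circ$. Put
$$\tau_1=\tau2^{-L-3},\qquad \eta=\frac{\tau_1}{60T_0^2},\qquad \tau'=\frac\eta S,\qquad \beta=1-\frac1{2T_0}.$$
Let $T_1$ be the least integer with $\beta^{T_1}\le\eta/2$. We describe an attempt that reaches $u$ with probability at least $\tau_1^2/4$. The searcher makes $\lceil4/\tau_1^2\rceil$ attempts.

**Part 1: The anchors.** Draw $C$ with density $1/L$, and abandon the attempt if $|C|>6S/L+\log_2(1/\tau_1)$. By a Chernoff bound this has probability at most $\tau_1$. Add $s$ and $u$ to $C$.

For $c\in C$, follow $\mu^\circ$ from $c$ until it first reaches $u$, after $\ell$ steps, and define
$$v(c)=E\big[\beta^\ell\,\mathbf 1\{C\text{ cuts the path into }\mathcal P'\}\big].$$

Since $\mathcal P$ reduces to $\mathcal P'$, the path from $s$ reaches $u$ within $T_0$ steps and is cut into $\mathcal P'$ with probability at least $(\tau/2)2^{-L}=4\tau_1$, jointly over the path and $C$. So with probability at least $2\tau_1$ over $C$, the conditional probability is at least $2\tau_1$. Also $\beta^{T_0}\ge1/2$. With probability at least $\tau_1$, therefore, $C$ is retained and $v(s)\ge\tau_1$. Fix such a $C$.

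**Part 2: The procedure.** Keep a stationary policy $\mu$ and values $V(c)$ for $c\in C$, initially $1$. These take $O(S\log A+L^2)$ bits. Define
$$W^\mu(x)=E\big[\beta^\ell V(x_\ell)\big],$$
where $\ell\ge1$ is the first time that $\mu$, started at $x$, enters $C$. Tests refer to this value function, with rollouts cut off after $T_1$ steps.

A *round* considers each $c\in C\setminus\{u\}$ in turn.

1. A restart at $c$ is simulated by restarting at $s$ and following $\mu$ until $c$ is reached, for at most $T_1$ steps. This is tried up to $O(LS/\eta)$ times. If a simulated restart fails, $c$ is *skipped*.
2. Each state $x$ is tested at precision $\eta$. Each arrival at $x$ is sought with up to $O(L)$ runs of the $(\mathcal P',\tau')$-searcher from $c$. If they all fail, $x$ is left untested. A switch ends the round.
3. If the estimate of $W^\mu(c)$ is at most $V(c)-13T_0\eta$, then $V(c)$ is decreased by $\eta$ and the round ends.

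After a round with no change, or after $\lceil S/\eta+1\rceil^2$ rounds, the attempt follows $\mu$ from $s$ for $T_1$ steps, halting if it meets $u$. The total cost is $2^{O(L)}$.

With suitable repetition counts, Hoeffding's inequality and Fact 1 show that the following hold throughout, with probability at least $1/2$:

- all completed estimates are accurate to within $\eta$;
- no state that is $(\mathcal P',\tau')$-reachable from $c$ is left untested because the searcher failed;
- $c$ is skipped only if $\mu$ reaches it within $T_1$ steps with probability less than $\eta/S$.

Assume these. There are at most $S/\eta$ decreases, and at most $S/\eta$ switches between decreases. Hence the last round has no change.

**Part 3: Optimism.** We show by induction that $V\ge v$. Suppose $V(c)$ is about to be decreased. Let $B$ consist of $c$ and the states that $\mu^\circ$, started at $c$, first reaches with interior in $\mathcal P'$ with probability at least $\tau'$. Every state of $B$ was tested without a switch.

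Unroll along $\mu^\circ$ from $c$ until it enters $C$ or leaves $B$. The slack of $5\eta$ per step accumulates to at most $10T_0\eta$. The probability that the path to the next anchor has its interior in $\mathcal P'$, but not inside $B$, is at most $S\tau'=\eta$. Using $V\ge v$ at the next anchor and the Markov property, we obtain
$$W^\mu(c)\ge v(c)-\eta-10T_0\eta .$$
The estimate of $W^\mu(c)$ is thus at least $v(c)-12T_0\eta$. The new $V(c)$ exceeds that estimate by at least $12T_0\eta$, so it is at least $v(c)$.

**Part 4: Reaching $u$.** In the last round, every unskipped $c\ne u$ satisfies $V(c)\le W^\mu(c)+14T_0\eta$. Unroll this along $\mu$ from $s$, over successive visits to $C$, stopping at $u$ or at a skipped anchor. The slack accumulates to at most $28T_0^2\eta$. Reaching a skipped anchor within $T_1$ steps contributes at most $\eta$, and stopping after time $T_1$ contributes at most $\eta$. Hence
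$$\tau_1\le v(s)\le V(s)\le\Pr[\mu\text{ reaches }u\text{ within }T_1\text{ steps}]+30T_0^2\eta .$$
The probability on the right is at least $\tau_1/2$. The attempt therefore succeeds with probability at least $\tau_1\cdot\frac12\cdot\frac{\tau_1}2$. □

**Proof of Lemma 6:** Let $\mathcal P(g,p)$ be the class of sequences that split into at most $p$ consecutive pieces, each with at most $g$ distinct states. Put $k=\lceil\sqrt L\rceil$.

Any given set $Z$ of $O(k\log L)$ states lies in $C$ with probability $L^{-|Z|}\ge2^{-L}$. To prove a reduction, it is therefore enough to find, for each sequence, such a set $Z$ that cuts it. We use four reductions.

**(R1)** *The class of all sequences reduces to $\mathcal P(g_0,1)$, where $g_0=\lceil L\ln(2T_0)\rceil=O(L^2)$.*

From a given position, the next $g_0$ distinct states all miss $C$ with probability at most $1/(2T_0)$. There are fewer than $T_0$ positions, so $C$ cuts the sequence with probability at least $1/2$.

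**(R2)** *$\mathcal P(g,p)$ reduces to $\mathcal P(g,\lceil p/k\rceil)$.*

Divide the pieces into at most $k$ consecutive groups of at most $\lceil p/k\rceil$ pieces. Let $Z$ contain the first state of each group. A subpath avoiding $Z$ lies within one group.

**(R3)** *For $d\le g_0$, $\mathcal P(d,1)$ reduces to $\mathcal P(\lceil d/k\rceil,L^6)$.*

This is the only step that uses the Markov property. Put $g=\lceil d/k\rceil$ and $\nu=L^3$. An *excursion* from $y$ runs from a visit to $y$ until just before the next visit, or forever if there is none. It is *wide* if it contains more than $g$ distinct states. By the strong Markov property, the wide excursions from $y$ form an initial part of an i.i.d. sequence.

Fix $y$, a set $Z$ and an index $i\ge\nu$. Let $\rho$ be the probability that a wide excursion from $y$ meets $Z$. Consider the event that the first $\nu$ wide excursions all meet $Z$, while those numbered $i+1,\dots,i+\nu$ all miss it. Its probability is at most $\rho^\nu(1-\rho)^\nu\le4^{-\nu}$. The union over all $y$, all $Z$ with $|Z|\le L$, and all $i\le T_0$ has probability at most
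$$S(S+1)^LT_0\,4^{-\nu}\le2^{-L^2}.$$
Exclude this union.

Let $\omega\in\mathcal P(d,1)$ be an initial segment of the trajectory. For each $y$, take those of its first $\nu$ wide excursions that are completed within $\omega$. This gives at most $d\nu$ excursions, each containing more than a $1/k$ fraction of the states of $\omega$. A random sample of $\lfloor k\ln(d\nu)\rfloor+1=O(k\log L)$ of these states meets them all with positive probability. Let $Z$ be such a sample.

Consider a subpath of $\omega$ that avoids $Z$.  It contains fewer than $\nu$ completed wide excursions from any one state. Otherwise it would contain $\nu$ consecutive ones, all later than the first $\nu$, which is an excluded event.

Split the subpath greedily into maximal pieces with at most $g$ distinct states. The first state $y$ of any piece after the first is absent from the preceding piece, which has exactly $g$ distinct states. This occurrence of $y$ is therefore either its first in the subpath, or it completes a wide excursion within the subpath. Each $y$ thus begins at most $\nu$ such pieces. The number of pieces is at most $1+d\nu\le L^6$.

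**(R4)** *For $g=O(k)$, $\mathcal P(g,1)$ reduces to the class containing only the empty sequence.*

Let $Z$ contain all the states of the sequence.

Now apply (R1). One application of (R3) followed by twelve of (R2) leads from $\mathcal P(d,1)$ to $\mathcal P(\lceil d/k\rceil,1)$. Three such blocks lead to $\mathcal P(\lceil g_0/k^3\rceil,1)$, and $\lceil g_0/k^3\rceil=O(k)$. Finish with (R4). The total is $1+3\cdot13+1=41$ reductions. □
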